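# Memory-Optimal Sparse Backpropagation for a Gaussian Linear Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse backpropagation passes on only $k$ coordinates of each error signal, and memorized sparse backpropagation (MSBP) tries to recover the rest with a small memory. This paper determines how much any such memory can recover. We consider one linear layer with $n$ inputs and $m\le n$ outputs, at fixed weights. Inputs and error signals are independent standard Gaussian vectors, and propagated vectors have norm at most a fixed multiple of $\sqrt m$. With $\frac\beta2\log_2(n/k)$ bits of memory per weight and $n/k\to\infty$, the least relative mean squared error of the accumulated weight gradient is $D(\beta)+o(1)$. Here $D(\beta)$ is the error of $k$-sparse approximation in the best quadratic seminorm that ignores a $\beta$ fraction of the dimensions. It follows that $o(\log(n/k))$ bits per weight give no asymptotic gain over memoryless top-$k$. When also $k/m\to0$, the best recoverable fraction of the gradient tends to $\min\{\beta,1\}$. The lower bound allows arbitrary randomized updates and unlimited computation.

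## 1. Introduction

The backward pass of a linear layer multiplies an error signal $\delta\in\mathbb R^m$ by the input $x\in\mathbb R^n$ to form the weight gradient $\delta x^{\mathsf T}$. Sparse backpropagation (SBP) saves work by replacing $\delta$ with its $k$ largest coordinates [2]. Zhang, Yang, Ren, Su and Sun [1] observed that the discarded coordinates carry useful information. Their method, MSBP, keeps these coordinates in a vector of length $m$ and adds it to the next error signal.

On the theoretical side, [1] bounds the angle between the sparse and dense gradients of a large dataset at fixed weights. That bound concerns SBP without memory and takes $k/m$ close to one. Its proof also needs a nonzero population gradient, so it does not apply at the optimum.

On the algorithmic side, MSBP differs from ordinary error feedback in one important respect. The residual of one example is later multiplied by the input of a *different* example, so the errors do not telescope. It is natural to ask whether a better memory rule repairs this, and how large the memory must be.

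We answer both questions, to leading order as $n/k\to\infty$, for a Gaussian linear layer with $m\le n$ at its population optimum. There are two contributions.

1. We prove a lower bound for every sparse backpropagation method with finite memory and bounded outputs. It shows that any fixed improvement over top-$k$ needs $\Omega(mn\log(n/k))$ bits. Even a constant number of bits for every weight is asymptotically insufficient.
2. We construct a method that matches the bound, including its leading constant, at every sparse ratio. It stores a subspace of the residual and chooses each sparse vector so as to push the residual into that subspace.

## 2. Related Work

Top-$k$ backpropagation was introduced as meProp [2] and given a memory in [1]. Bakong et al. [3] find unbiased sketches of minimum variance under rank and mask constraints. Their optimization concerns a single step, with no state carried between steps. Kong et al. [4] give an example in which top-1 compression of backward signals prevents convergence.

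Error feedback for parameter gradients is analyzed in [5, 6], and tight rates for particular algorithms appear in [7]. These methods keep a residual as large as the model. Li et al. [8] compress the residual and prove convergence guarantees that weaken with the compression. Those guarantees are upper bounds for specific algorithms, whereas we optimize over all update rules with a given number of bits.

The closest lower bounds come from streaming. Braverman, Garg and Woodruff [9] show that explaining a constant fraction of the variance of a sum of $\tau$ random signs takes $\Omega(\log\tau)$ bits. Multi-pass and direct-sum versions are in [10], and [11] studies working memory in mean estimation. Our Lemma 1 is a Gaussian form of the trade-off in [9] and uses their information measure. These results do not apply directly here, because a backpropagation method chooses the summands that it must remember and can release them through its outputs.

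Our construction uses importance sampling as in [12]. Steering an error into a subspace where it is harmless is the idea behind noise shaping for frames [13].

## 3. Preliminary

Let $1\le k\le m\le n$, and put $r=k/m$ and $Q=n/k$. Unmarked norms are Euclidean or Frobenius. The letter $c$ and the notation $O(\cdot)$ stand for absolute constants.

The data are independent vectors $x_t\sim N(0,I_n)$ and $\delta_t\sim N(0,I_m)$ for $t\ge1$. This is least squares with Gaussian inputs and label noise, evaluated at the true weights. For $R\ge1$, the allowed outputs are
$$\mathcal G=\{g\in\mathbb R^m:\ \|g\|_0\le k,\ \|g\|\le R\sqrt m\}.$$

**Definition 1 (Method with memory).** An $S$-bit method has a fixed initial state $s_0$ and states $s_t$ that take at most $2^S$ values. It computes
$$(g_t,s_t)=\Lambda_t(s_{t-1},x_t,\delta_t,\omega),\qquad g_t\in\mathcal G.$$
The maps $\Lambda_t$ are arbitrary measurable maps, and $\omega$ is a free random seed independent of the data. We write $b=S/(mn)$ for the number of bits per weight.

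**Definition 2 (Information loss).** Let $G_T=\sum_{t\le T}\delta_tx_t^{\mathsf T}$ and $\hat G_T=\sum_{t\le T}g_tx_t^{\mathsf T}$. Define
$$\mathcal E_T=\frac{\mathbb E\|G_T-\hat G_T\|^2}{Tmn},\qquad \mathcal E^*(S)=\inf_{S\text{-bit methods}}\ \limsup_{T\to\infty}\mathcal E_T .$$

The denominator equals $\mathbb E\|G_T\|^2$. After the best rescaling of $\hat G_T$, the loss is the squared sine of the angle between $G_T$ and $\hat G_T$ in $L^2$. It is thus a mean-square version of the gradient estimation angle of [1]. The method cannot read $\hat G_T$, which would otherwise be extra memory.

Memoryless top-$k$ has loss $1-q$, where $q=\mathbb E\|\mathrm{top}_k(\delta)\|^2/m$.

**Definition 3 (Sparse approximation profile).** For a symmetric matrix $0\preceq A\preceq I_m$, let
$$\varphi_A(\delta)=\min_{g\in\mathcal G}(\delta-g)^{\mathsf T}A(\delta-g),\qquad \Phi(A)=\frac1m\,\mathbb E\,\varphi_A(\delta)\in[0,1].$$
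For $\beta\ge0$, let $\mathcal A(\beta)=\{0\preceq A\preceq I:\ \operatorname{tr}(I-A)\le\beta m\}$ and
$$D(\beta)=\min_{A\in\mathcal A(\beta)}\Phi(A).$$

The profile depends on $m$, $k$ and $R$, but not on $n$. It is nonincreasing and vanishes for $\beta\ge1$.

## 4. A Lower Bound for Sparse Backpropagation with Memory

### 4.1 Methods That Ignore the Inputs

In MSBP, $g_t$ depends only on $\delta_1,\dots,\delta_t$. For any such rule, averaging over the inputs gives
$$\mathbb E\|G_T-\hat G_T\|^2=n\sum_{t\le T}\mathbb E\|\delta_t-g_t\|^2\ge Tmn(1-q).$$
So MSBP cannot beat top-$k$ on these data, for any memory ratio or precision. A useful memory has to record something about the inputs.

### 4.2 Arbitrary Methods

**Theorem 1 (Lower bound).** Let $\varepsilon\in(0,\frac12)$, and set
$$\nu=\ln\frac{3RQ}{\varepsilon},\qquad K=\frac{\varepsilon^7Q}{16\nu^3}.$$
Suppose $K\ge2$. Then every method with $b$ bits per weight satisfies, for all $T\ge mn/k$,
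$$\mathcal E_T\ \ge\ D\!\left(\frac{2b}{\log_2K}+\varepsilon\right)-31\varepsilon .$$

The proof looks at blocks of somewhat fewer than $mn/k$ examples. The rounded outputs of a block carry little information, so conditioning on them leaves the inputs almost Gaussian. The residual then becomes a random walk with known, direction-dependent step sizes. Following one direction of this walk costs about $\frac12\log_2Q$ bits. The directions that the memory cannot follow define the matrix $A$. Appendix B.1 gives the details.

## 5. Subspace-Memorized Sparse Backpropagation

### 5.1 Proposed Method

Let $A$ attain $D(\beta)$, and write $I-A=U\operatorname{diag}(\pi)U^{\mathsf T}$ with $U$ orthogonal. The method keeps one counter for each position in
$$\Omega=\{(i,l):\ 1\le i\le m,\ 1\le l\le\lceil\pi_in\rceil\}.$$
For $\varepsilon\in(0,\frac12)$, set
$$\rho=\varepsilon/R,\qquad h=\lceil m/k\rceil,\qquad F=\lceil hn/\rho^6\rceil,\qquad N=m\lceil F/(m\varepsilon^2)\rceil .$$
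For $y\in\mathbb R^d$ and $s>0$, let $[y]_s$ round each coordinate toward zero to a multiple of $\rho s$. If $\|y\|>s\sqrt d/\rho$, set $[y]_s=0$ instead.

**Algorithm 1 (one epoch, repeated with fresh randomness).**

1. Set the $m\times n$ matrix $Z$ to zero.
2. *Collect.* For each of $N$ examples, output a minimizer $g_t$ in the definition of $\varphi_A(\delta_t)$. Put $a_t=U^{\mathsf T}(\delta_t-g_t)$ and buffer the pair $([a_t]_R,[x_t]_1)$.
3. After every $m$ of these examples, restrict the buffered sum $\sum[a_t]_R[x_t]_1^{\mathsf T}$ to $\Omega$. Round its entries toward zero to multiples of $\varepsilon\sqrt m$, add it to $Z$, and empty the buffer. If $\|Z\|$ would exceed $Z_{\max}=R\sqrt{Nmn}/\rho$, keep $Z=0$ for the rest of the epoch.
4. Write $Y=UZ=Y_1+\dots+Y_h$, where the $Y_i$ are supported on fixed disjoint sets of at most $k$ rows. Put $\sigma=\sum_i\|Y_i\|/F$.
5. *Release.* For each of the next $F$ examples, draw $i$ with probability $p_i=\|Y_i\|/(\sigma F)$. Output $\sigma Y_ix_t/\|Y_i\|$ if this vector lies in $\mathcal G$. Otherwise, or if $Y=0$, output zero.

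Step 5 handles the mismatch between stored residuals and current inputs. Since $\mathbb E\,xx^{\mathsf T}=I$, the stored matrix can be rebuilt from the inputs of later examples.

**Theorem 2 (Upper bound).** For every $\beta\ge0$ and $\varepsilon\in(0,\frac12)$, Algorithm 1 satisfies
$$b\le\frac\beta2\log_2Q+c\log_2\frac R\varepsilon,\qquad \limsup_{T\to\infty}\mathcal E_T\le D(\beta)+c\varepsilon .$$

**Theorem 3 (Exact trade-off).** Fix $R\ge1$ and $\beta>0$. As $n/k\to\infty$, uniformly over $k\le m\le n$,
$$\mathcal E^*\!\left(\frac\beta2\,mn\log_2\frac nk\right)=D(\beta)+o(1).$$

The proofs are in Appendices B.2 and B.3.

### 5.2 Discussion of Complexity

**Memory complexity.** MSBP with $p$-bit numbers uses $p/n$ bits per weight. Theorem 3 places the useful scale at $\log(n/k)$ bits per weight.

**Time complexity.** Algorithm 1 solves a sparse approximation problem for each example and accumulates dense products. Its purpose is to show that Theorem 1 is tight, and we claim no speedup for it. Theorem 1 holds for methods of any running time.

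## 6. Further Analysis

**Theorem 4 (Shape of the profile).** Let $0\le\beta\le1$.

1. For all $m,k,R$, we have $D(\beta)\ge1-q-c\beta^{1/4}$.
2. For all $m,k,R$, we have $1-\beta-6r\ln(e/r)\le D(\beta)\le1-\beta$.
3. For fixed $m$ and $k$, $\lim_{R\to\infty}D(\beta)=0$ if and only if $\beta\ge1-r$.
4. For $k=1$, $m\ge2$ and $\beta=1-2/m$,
$$\lim_{R\to\infty}mD(\beta)=1-\frac m\pi\sin\frac\pi m\le\frac{\pi^2}{6m^2}.$$
If only diagonal matrices $A$ are allowed, the limit is $1-2/\pi$.

**Small memories.** Suppose $Q\to\infty$, $\ln R\le Q^{o(1)}$ and $b=o(\log Q)$. Theorem 1 with $\varepsilon=1/\ln Q$, together with part 1, gives
$$\mathcal E^*\ge1-q-o(1).$$
No such method improves asymptotically on memoryless top-$k$, even with outputs of any polynomial size in $Q$.

**Extremely sparse scenarios.** For fixed $R$ and $r\to0$, part 2 and Theorem 3 give $\mathcal E^*\to(1-\beta)_+$. For a square layer, the threshold for vanishing loss is therefore $\frac12\log_2(1/r)$ bits per weight.

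**Wide layers.** Fix $m$ and $k$, let $n\to\infty$, and then let $R\to\infty$. By part 3, the threshold for vanishing loss is $\frac12(m-k)\,n\log_2n$ bits.

**What to memorize.** A diagonal $A$ corresponds to storing the residuals of individual weights. By part 4, this choice can lose a factor of order $m^2$. For $m=3$, $k=1$, $\beta=\frac13$ and large $R$, it has loss $0.121$, while the optimum is $0.058$. The optimal method stores the *sum* of the three rows. In the remaining plane the three coordinate axes become three lines at $60^\circ$, so the memory makes the sparse dictionary overcomplete.

**Unbiased methods.** The loss at the optimum also limits statistical efficiency. If the weights are displaced by $\Theta$, the error signal becomes $\Theta x_t$ plus the same noise. Suppose $\mathbb E\hat G_T=T\Theta$ for all $\Theta$ near zero. The score at $\Theta=0$ is $G_T$, so differentiating gives $\mathbb E\langle G_T,\hat G_T\rangle=Tmn$. Hence the variance ratio $v=\mathbb E\|\hat G_T\|^2/(Tmn)$ is at least one. Dividing all outputs by $v$ gives a valid method with loss $1-1/v$. In the small-memory regime above, with $T\ge mn/k$, this forces $v\ge1/(q+o(1))$.

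## 7. Conclusion and Future Work

For a Gaussian linear layer with $m\le n$ and bounded outputs, we determined the trade-off between memory and information loss as $n/k\to\infty$. Below logarithmically many bits per weight, top-$k$ is asymptotically unimprovable. At that scale, the optimum is given by a sparse approximation problem.

These results do not contradict the experiments of [1], whose inputs need not be centered or isotropic. They show that the gain in gradient accuracy from a small memory cannot hold for all data distributions. Our analysis treats one layer at fixed weights, and its constants are too large to give numerical predictions at ordinary widths. Moving weights, several layers and fast optimal methods remain open.

## Appendix A. Preparation and Lemmas

### A.1 Standard Facts

Information is measured in nats. Write $\operatorname{mmse}(Y\mid s)=\mathbb E\|Y-\mathbb E[Y\mid s]\|^2$.

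**(F1)** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. For $M$ such functions, $\mathbb E\max_i(\mathbb Ef_i-f_i)\le\sqrt{2\ln M}$ [14]. An $n\times N$ standard Gaussian matrix $X$ has $\mathbb E\|X\|_{\rm op}\le\sqrt N+\sqrt n$ [15], and hence $\mathbb E\|X\|_{\rm op}^2\le3(N+n)$.

**(F2)** Let $\gamma$ be a standard Gaussian law. Any $z\sim P$ can be coupled with $z'\sim\gamma$ so that $\mathbb E\|z-z'\|^2\le2\,\mathrm{KL}(P\|\gamma)$ [16]. Comparing means shows that a centered Gaussian $\xi$ with covariance at most $vI$ satisfies $\mathbb E\|\mathbb E[\xi\mid s]\|^2\le2v\,I(\xi;s)$.

**(F3)** For $\eta\le1$, a subset of the unit ball of a $d$-dimensional normed space contains an $\eta$-net of size at most $(3/\eta)^d$. For $W\ge1$, at most $(7W)^d$ points of $\mathbb Z^d$ have norm at most $W\sqrt d$. Both bounds follow by comparing volumes.

**(F4)** For $0<\varepsilon<1$,
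$$\operatorname{mmse}(Y\mid s)\ge(1-\varepsilon)\operatorname{mmse}(Y'\mid s)-\mathbb E\|Y-Y'\|^2/\varepsilon .$$
This follows from the triangle inequality and $(u+w)^2\le u^2/(1-\varepsilon)+w^2/\varepsilon$.

### A.2 Sums Seen Through a Finite Memory

**Lemma 1.** Let $w_1,\dots,w_\tau$ be independent. Let $s_0$ be constant, and let $s_t=\Lambda_t(s_{t-1},w_t)$ take at most $2^S$ values. Let $\xi_t$ be a function of $w_t$ that is centered Gaussian with covariance at most $v_tI$, where $0\le v_t\le1$. Then, for every $K>1$,
$$\mathbb E\Big\|\mathbb E\Big[\sum_t\xi_t\ \Big|\ s_\tau\Big]\Big\|^2\le\frac{2S}{\log_2K}\sum_tv_t+8SK .$$

Next we allow conditioned inputs. Let $z_1,\dots,z_\tau$ be independent standard Gaussian vectors, and let $s_j=\Lambda_j(s_{j-1},z_j)$ take at most $2^S$ values, with $s_0$ constant. Condition on an event of the form $\bigcap_j\{z_j\in E_j(s_{j-1})\}$ that has probability $e^{-\kappa}>0$. We call the resulting law a *chain of cost $\kappa$*.

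For a positive semidefinite $\Gamma$ with eigenvalues $\lambda_i$, write $\operatorname{tr}\min(\Gamma,\theta)=\sum_i\min(\lambda_i,\theta)$.

**Lemma 2.** Consider a chain of cost $\kappa$, fixed linear maps $L_j$ into a common Euclidean space, and numbers $0\le\theta_j\le\bar\theta$ with $\bar\theta>0$. Let $K>1$, $0<\varepsilon<1$ and $J=2S/\log_2K$. Then
$$\operatorname{mmse}\Big(\sum_jL_jz_j\ \Big|\ s_\tau\Big)\ge(1-\varepsilon)\Big[\sum_j\big(\operatorname{tr}\min(L_jL_j^{\mathsf T},\theta_j)-J\theta_j\big)-8SK\bar\theta\Big]-\frac{2\tau\bar\theta\kappa}{\varepsilon}.$$

### A.3 Uniform Convergence

**Lemma 3.** Let $\varepsilon$ and $\nu$ be as in Theorem 1, and let $B\ge m\nu/\varepsilon^2$ be an integer. Then
$$\Delta=\sup_{0\preceq A\preceq I}\Big[\Phi(A)-\frac1{Bm}\sum_{t=1}^B\varphi_A(\delta_t)\Big]$$
satisfies $\Delta\ge0$ and $\mathbb E\Delta\le16\varepsilon$.

## Appendix B. Proofs

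### B.1 Proof of Theorem 1

By conditioning on $\omega$, we may assume that the method is deterministic. Put $\beta_0=2b/\log_2K$ and $\beta_1=\beta_0+\varepsilon$. The claim is trivial if $\beta_1\ge1$, so assume $\beta_1<1$. Then $b\le\frac12\log_2Q\le\nu$.

In this proof, set
$$B=\lceil m\nu/\varepsilon^2\rceil,\qquad \tau=\lfloor8\nu K/\varepsilon^2\rfloor,\qquad N=\tau B.$$
Since $\nu>1$, these satisfy
$$\tau\ge\frac{4\nu K}{\varepsilon^2},\qquad N\le\frac{\varepsilon^3mn}{k\nu}.\tag{1}$$

**Step 1: Reduction to one block.** Cut the stream into blocks of $N$ examples and a remainder. Condition on all $\delta_t$ and on the states at the block boundaries. The conditioning event is a product of events, one for the inputs of each block. The blocks are therefore conditionally independent, and the conditional variances of their errors add.

It suffices to prove the following for one block, started from any fixed state. Write $E=\sum_{t\le N}(\delta_t-g_t)x_t^{\mathsf T}$ and $\boldsymbol\delta=(\delta_1,\dots,\delta_N)$. Then
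$$\operatorname{mmse}(E\mid\boldsymbol\delta,s_N)\ge Nmn\,(D(\beta_1)-30\varepsilon).\tag{2}$$
Indeed, by (1) the remainder contains at most an $\varepsilon$ fraction of the $T$ examples.

**Step 2: Rounding the outputs.** By (F3), $\mathcal G$ contains an $\varepsilon\sqrt k$-net $\mathcal G'$ with
$$\ln|\mathcal G'|\le\ln\binom mk+k\ln\frac{3R\sqrt{m/k}}\varepsilon\le2k\nu .$$
Let $g_t'$ be the net point nearest to $g_t$, with ties broken in a fixed way. Put $e_t=\delta_t-g'_t$ and $E'=\sum_te_tx_t^{\mathsf T}$. By (F1) and $N+n\le2mn/k$,
$$\mathbb E\|E-E'\|^2\le N\varepsilon^2k\cdot3(N+n)\le6\varepsilon^2Nmn.\tag{3}$$

**Step 3: Conditioning on the rounded outputs.** Split the block into $\tau$ groups of $B$ examples, and let $z_j$ list the inputs of group $j$. Condition on $\boldsymbol\delta$ and on $\mathbf g'=(g'_1,\dots,g'_N)$.

Given $\boldsymbol\delta$, the outputs of a group depend only on its entering state and on $z_j$. The conditional law is thus a chain, whose states are those of the method at the group boundaries. Its cost is $\kappa=-\ln\mathbb P(\mathbf g'\mid\boldsymbol\delta)$, and
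$$\mathbb E\kappa\le N\ln|\mathcal G'|\le2\varepsilon^3mn.\tag{4}$$
The vectors $e_t$ are now fixed. Hence $E'=\sum_jL_jz_j$ for fixed maps $L_j$ with
$$L_jL_j^{\mathsf T}=\Gamma_j\otimes I_n,\qquad\Gamma_j=\sum_{t\in\text{group }j}e_te_t^{\mathsf T}.$$

**Step 4: Choosing the thresholds.** Let $i_0=\lceil\beta_1m\rceil$, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Gamma_j$. Set $\bar\theta=B/\varepsilon$ and $\theta_j=\min(\lambda_{i_0},\bar\theta)$. Let $\Delta_j$ be the variable of Lemma 3 for group $j$. We claim that
$$\operatorname{tr}\min(\Gamma_j,\theta_j)-\beta_0m\theta_j\ge Bm\,(D(\beta_1)-\Delta_j).\tag{5}$$

If $\lambda_{i_0}>\bar\theta$, the left side is at least $(i_0-\beta_0m)\bar\theta\ge Bm$, which suffices.

Otherwise the left side is at least
$$(i_0-\beta_1m)\lambda_{i_0}+\sum_{i>i_0}\lambda_i=\operatorname{tr}(A\Gamma_j).$$
Here $A$ has the eigenvectors of $\Gamma_j$, with eigenvalue $0$ for $i<i_0$, eigenvalue $i_0-\beta_1m$ at $i_0$, and eigenvalue $1$ for $i>i_0$. Thus $A\in\mathcal A(\beta_1)$. Because $g_t'\in\mathcal G$,
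$$\operatorname{tr}(A\Gamma_j)=\sum_te_t^{\mathsf T}Ae_t\ge\sum_t\varphi_A(\delta_t)\ge Bm(\Phi(A)-\Delta_j).$$
This proves (5).

**Step 5: Conclusion.** Apply Lemma 2 with $J=\beta_0mn$, and average over $(\boldsymbol\delta,\mathbf g')$. By (1), (4), (5) and Lemma 3,
$$\frac{\operatorname{mmse}(E'\mid\boldsymbol\delta,\mathbf g',s_N)}{Nmn}\ge(1-\varepsilon)\Big[D(\beta_1)-16\varepsilon-\frac{8bK}{\varepsilon\tau}\Big]-\frac{2\,\mathbb E\kappa}{\varepsilon^2mn}\ge D(\beta_1)-23\varepsilon .$$
Removing $\mathbf g'$ from the conditioning cannot decrease the left side. Now (F4) and (3) give (2). ∎

### B.2 Proof of Theorem 2

We use the parameters of Section 5.1. They satisfy $F/\varepsilon^2\le N\le2F/\varepsilon^2$ and $N/m=O(Q/\rho^8)$.

**Memory.** By (F3), the buffer takes $O(m(m+n)\log(1/\rho))=O(mn\log(1/\rho))$ bits. The matrix $Z/(\varepsilon\sqrt m)$ is an integer vector of dimension $|\Omega|$ and norm at most $\sqrt{Nn}/\rho^2$. By (F3), if $\Omega$ is nonempty it takes at most
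$$\frac{|\Omega|}2\log_2\Big(\frac{49}{\rho^4}\cdot\frac Nm\cdot\frac{mn}{|\Omega|}\Big)\le\frac{|\Omega|}2\log_2Q+O(mn\log(1/\rho))$$
bits. One more bit records overflow. Since $|\Omega|\le\beta mn+m$ and $\log_2Q\le n$, the memory bound follows.

**Error of one epoch.** Let $Z^*=\sum a_tx_t^{\mathsf T}$, summed over the collecting phase. The error of the epoch is
$$U(Z^*-Z)+\Big(Y-\sum_{\rm release}g_tx_t^{\mathsf T}\Big)+\sum_{\rm release}\delta_tx_t^{\mathsf T}.$$
The part of $Z^*$ outside $\Omega$ has mean square
$$N\sum_i(n-\lceil\pi_in\rceil)\,\mathbb Ea_{t,i}^2\le Nn\,\mathbb E\varphi_A(\delta)=NmnD(\beta).$$
We show that each remaining contribution has mean square $O(\varepsilon^2Nmn)$.

*Rounding.* We have $\mathbb E\|a_t\|^4=O(R^4m^2)$ and $\mathbb E\|x_t\|^4=O(n^2)$. For any random $y\in\mathbb R^d$,
$$\mathbb E\|y-[y]_s\|^2\le\rho^2s^2d+\frac{\rho^2\,\mathbb E\|y\|^4}{s^2d}.$$
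Since $a_t$ and $x_t$ are independent, buffering changes $a_tx_t^{\mathsf T}$ by $O(\rho^2R^2mn)=O(\varepsilon^2mn)$ in mean square. Step 3 adds a squared error of at most $\varepsilon^2m\cdot mn$ per batch of $m$ examples. All roundings are odd in the inputs. Errors of each kind are therefore independent and centered, and their mean squares add.

*Overflow.* Let $Z^\circ$ be the final value of $Z$ without the overflow rule. Independent symmetric vectors satisfy
$$\mathbb E\Big\|\sum_iy_i\Big\|^4\le3\Big(\sum_i\sqrt{\mathbb E\|y_i\|^4}\Big)^2.$$
Apply this within batches and then across batches. Rounding and restriction do not increase norms, so $\mathbb E\|Z^\circ\|^4=O((R^2Nmn)^2)$. By Doob's inequality, the running maximum $M$ of the norm obeys the same bound. Hence
$$\mathbb E\|Z-Z^\circ\|^2\le\mathbb EM^4/Z_{\max}^2=O(\varepsilon^2Nmn).$$
Also $\mathbb E\|Y\|^2\le\mathbb E\|Z^\circ\|^2=O(R^2Nmn)$.

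*Release.* Condition on $Y\ne0$, and let $\tilde g=\sigma Y_ix/\|Y_i\|$ be the output before the norm test. Then
$$\mathbb E\,\tilde gx^{\mathsf T}=Y/F,\qquad \mathbb E\|\tilde g\|^2\|x\|^2=(n+2)\sigma^2,\qquad \mathbb E[\|\tilde g\|^4\mid i]\le3\sigma^4 .$$
By Cauchy–Schwarz, $\sigma^2\le h\|Y\|^2/F^2$. The variance of $\sum g_tx_t^{\mathsf T}$ is thus at most $F(n+2)\sigma^2=O(\rho^2)\|Y\|^2$.

For the bias, let $u=\tilde g\,\mathbf 1\{\|\tilde g\|>R\sqrt m\}$. The coordinates of $x$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\|\mathbb E[ux^{\mathsf T}\mid i]\|^2\le\mathbb E[\|u\|^2\mid i]\le\frac{3\sigma^4}{R^2m}.$$
Different values of $i$ use disjoint rows, and $\|Y\|\le Z_{\max}$. The squared bias of the sum is therefore at most
$$F^2\sum_ip_i^2\,\frac{3\sigma^4}{R^2m}=\frac{3\sigma^2}{R^2m}\|Y\|^2\le\frac{3hNn}{\rho^2F^2}\|Y\|^2=O(\rho^2)\|Y\|^2 .$$
Averaging over $Y$ bounds the release error by $O(\varepsilon^2Nmn)$.

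*Ignored signals.* The error signals of the release phase contribute $Fmn\le\varepsilon^2Nmn$.

By the triangle inequality in $L^2$, the epoch error has mean square at most $Nmn(\sqrt{D(\beta)}+O(\varepsilon))^2$. Negating the collecting inputs and the release-phase signals negates this error, so it is centered. Epochs are independent, so their mean squares add. A final incomplete epoch is negligible as $T\to\infty$. ∎

### B.3 Proof of Theorem 3

Let $0<\beta'\le\beta''$ and $A\in\mathcal A(\beta'')$. The matrix $A'=I-(\beta'/\beta'')(I-A)$ lies in $\mathcal A(\beta')$ and satisfies $A'\preceq A+(1-\beta'/\beta'')I$. Since $\mathbb E(\|\delta\|+R\sqrt m)^2\le4R^2m$,
$$0\le D(\beta')-D(\beta'')\le4R^2(1-\beta'/\beta'').\tag{6}$$

Take $\varepsilon=1/\ln Q$. Then $\log K=(1-o(1))\log Q$, so Theorem 1 gives $\mathcal E^*\ge D(\beta+o(1))-o(1)$. Theorem 2, applied with $\beta-2c\log_2(R/\varepsilon)/\log_2Q$ in place of $\beta$, gives $\mathcal E^*\le D(\beta-o(1))+o(1)$. All error terms depend only on $Q$, $R$ and $\beta$. The claim follows from (6). ∎

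### B.4 Proof of Theorem 4

The function $\Phi$ is concave and nondecreasing in $A$. For an integer $j$, the polytope $\{\pi\in[0,1]^m:\sum\pi_i\le j\}$ has vertices in $\{0,1\}^m$. After diagonalizing a minimizer, we conclude that $D(j/m)$ is attained at an orthogonal projection of rank $m-j$.

**Part 1.** First let $\alpha=j/m$ with $1\le j\le m$. Let $A$ be a projection whose kernel $V$ has dimension $j$. Let $f_v(\delta)$ be the distance from $\delta-v$ to the set of all $k$-sparse vectors. Then $\sqrt{\varphi_A}\ge\inf_{v\in V}f_v$.

Each $f_v$ is 1-Lipschitz and nondecreasing in every $|\delta_i-v_i|$. These variables are independent, and each stochastically dominates $|\delta_i|$. With (F1), every $v\in\mathbb R^m$ therefore satisfies
$$\mathbb Ef_v\ge\mathbb Ef_0\ge\sqrt{m(1-q)}-1 .$$

Let $\operatorname{clip}$ truncate each coordinate to $[-\alpha^{-1/2},\alpha^{-1/2}]$. Let $\psi(v)$ round $\operatorname{clip}(v)$ down to multiples of $\sqrt\alpha$. Clipping is 1-Lipschitz in each coordinate, so
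$$f_{\psi(v)}(\delta)\le f_v(\delta)+\|\delta-\operatorname{clip}\delta\|+\sqrt{\alpha m}.$$
The inequality $(|z|-a)_+\le z^2/(4a)$ gives $\mathbb E\|\delta-\operatorname{clip}\delta\|\le\sqrt{\alpha m}$.

The vector $\psi(v)$ is determined by the membership of $v$ in at most $3m/\alpha$ half-spaces. In dimension $j$, a family of $M\ge j$ half-spaces has at most $\sum_{i\le j}\binom Mi\le(eM/j)^j$ membership patterns [17]. Hence $|\psi(V)|\le(3e/\alpha^2)^j$. By (F1) and $\alpha m\ge1$,
$$\sqrt{\Phi(A)}\ge\sqrt{1-q}-3\sqrt\alpha-\sqrt{2\alpha\ln(3e/\alpha^2)} .$$
Thus $D(\alpha)\ge1-q-O(\alpha^{1/3})$.

Now take any $\beta\in[0,1]$. If $\beta m\le\beta^{1/4}$, every $A\in\mathcal A(\beta)$ satisfies $A\succeq(1-\beta^{1/4})I$, which gives the claim. Otherwise $\alpha=\lceil\beta m\rceil/m\le2\beta^{3/4}$, and we use $D(\beta)\ge D(\alpha)$.

**Part 2.** The upper bound follows from $A=(1-\beta)I$ and $g=0$.

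For a set $H$ of $k$ coordinates, let $\Pi_H$ be the orthogonal projection onto $A^{1/2}\mathbb R^H$. Put $A_H=A^{1/2}\Pi_HA^{1/2}$. Then $0\preceq A_H\preceq A$, the rank of $A_H$ is at most $k$, and
$$\varphi_A(\delta)\ge\min_H\ \delta^{\mathsf T}(A-A_H)\delta.\tag{7}$$
Since $\mathbb E\exp(\delta^{\mathsf T}A_H\delta/4)\le2^{k/2}$, we have
$$\mathbb E\max_H\delta^{\mathsf T}A_H\delta\le2k+4\ln\binom mk\le6k\ln(e/r).$$
Together with $\operatorname{tr}A\ge(1-\beta)m$, this gives the lower bound.

**Part 3.** If $\beta\ge1-r$, take the projection onto $k$ coordinates and let $R\to\infty$.

If $\beta<1-r$, every $A\in\mathcal A(\beta)$ satisfies $\operatorname{tr}(A-A_H)\ge(1-\beta-r)m$. Hence $A-A_H\succeq(1-\beta-r)u_Hu_H^{\mathsf T}$ for some unit vector $u_H$. Put $M=\binom mk$. By a union bound, $\min_H|\langle u_H,\delta\rangle|\ge1/(2M)$ with probability at least $\frac12$. By (7), $D(\beta)\ge(1-\beta-r)/(8mM^2)$ for every $R$.

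**Part 4.** The minimum is attained at a projection onto a plane. The coordinate axes project to at most $m$ lines in this plane. Their angular gaps $\gamma_1,\dots,\gamma_m\ge0$ sum to $\pi$. The mean squared distance from a planar standard Gaussian vector to these lines is
$$\frac2\pi\sum_i2\int_0^{\gamma_i/2}\sin^2u\,du=1-\frac1\pi\sum_i\sin\gamma_i .$$
This quantity is a lower bound on $m\Phi(A)$ for every $R$, and it is the limit of $m\Phi(A)$ as $R\to\infty$.

By concavity of the sine, equal gaps minimize it. Equal gaps are realized by the row space of the $2\times m$ matrix with columns $\sqrt{2/m}\,(\cos\frac{\pi i}m,\sin\frac{\pi i}m)^{\mathsf T}$, whose rows are orthonormal. Among diagonal matrices, the vertex argument leaves only coordinate planes, which give two orthogonal lines. ∎

### B.5 Proofs of Lemmas

**Proof of Lemma 1.** The case $S=0$ is trivial, so let $H=S\ln2>0$. Define
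$$M_t=\mathbb E\Big[\sum_{i\le t}\xi_i\ \Big|\ s_t\Big],\qquad P_t=\mathbb E\|M_t\|^2,\qquad V_t=\sum_{i\le t}v_i,\qquad\alpha=\frac{2H}{\ln K}.$$
Choose $p\in\{0,\dots,\tau\}$ to maximize $P_p-\alpha V_p$. We show that $V_p<4K$. This suffices, because (F2) gives $P_p\le2HV_p$, and then
$$P_\tau\le P_p+\alpha V_\tau\le8HK+\alpha V_\tau .$$

Suppose instead that $V_p\ge4K$. For $1\le t\le p$, let $I_t=I(\xi_t;s_p\mid s_{t-1})$. Data processing gives
$$I(s_{t-1};s_p)+I_t=I(s_{t-1},\xi_t;s_p)\le I(s_t;s_p).$$
Summing yields $\sum_{t\le p}I_t\le H$.

For $0\le t\le p$, let $d_t=\mathbb E\|M_p-M_t\|^2$. Given $s_t$, the state $s_p$ is independent of $\xi_1,\dots,\xi_t$. Hence $\mathbb E\langle M_p,M_t\rangle=\sum_{i\le t}\mathbb E\langle M_p,\xi_i\rangle$. Since $\xi_t$ is centered and independent of $s_{t-1}$,
$$P_t-P_{t-1}=d_t-d_{t-1}+2\,\mathbb E\langle M_p-M_{t-1},\xi_t\rangle .$$
In the last term, replace $\xi_t$ by $\mathbb E[\xi_t\mid s_{t-1},s_p]$. By (F2), this vector has mean square at most $2v_tI_t$. So, for every $\mu>0$,
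$$\mu(P_t-P_{t-1})\le\mu d_t-\mu(1-v_t\mu)d_{t-1}+2I_t .$$
Set $\mu_p=\frac12$ and $\mu_{t-1}=\mu_t(1-v_t\mu_t)$. The terms in $d_t$ telescope, and $d_p=0$. Thus
$$\sum_{t=1}^p\mu_t(P_t-P_{t-1})\le2H.\tag{8}$$

By the choice of $p$, every tail sum $\sum_{t=i}^p(P_t-P_{t-1}-\alpha v_t)$ is nonnegative. The weights $\mu_t$ are positive and nondecreasing. Summation by parts shows that the left side of (8) is at least $\alpha\sum_tv_t\mu_t$.

The recursion gives $1/\mu_{t-1}\ge1/\mu_t+v_t$ and $\sum_tv_t\mu_t^2=\mu_p-\mu_0\le\frac12$. Also $-\ln(1-u)\le u+u^2$ on $[0,\frac12]$. Therefore
$$\sum_{t=1}^pv_t\mu_t\ge\ln\frac{\mu_p}{\mu_0}-\frac12\ge\ln\frac{V_p+2}2-\frac12>\ln\frac{V_p}4\ge\ln K .$$
The left side of (8) then exceeds $2H$, a contradiction. ∎

**Proof of Lemma 2.** Suppose first that $\|L_j\|_{\rm op}^2\le\theta_j$ for all $j$.

In a chain, the law $P_j(\cdot\mid s_{j-1})$ of $z_j$ given the past depends only on $s_{j-1}$. The relative entropy of the chain from the Gaussian law is $\kappa$, so
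$$\sum_j\mathbb E\,\mathrm{KL}\big(P_j(\cdot\mid s_{j-1})\,\|\,\gamma\big)=\kappa .$$
For each $j$ and each state of positive probability, fix a coupling as in (F2). Draw independent standard Gaussian vectors $z'_j$. Generate $z_j$ from $(s_{j-1},z_j')$ through this coupling, using fresh randomness. Then $(z_j)$ has the law of the chain, and $\sum_j\mathbb E\|z_j-z_j'\|^2\le2\kappa$.

The states are now driven by independent variables. Lemma 1 applies to $\xi_j=L_jz'_j/\sqrt{\bar\theta}$ with $v_j=\theta_j/\bar\theta$, and gives
$$\operatorname{mmse}\Big(\sum_jL_jz_j'\ \Big|\ s_\tau\Big)\ge\sum_j\big(\operatorname{tr}L_jL_j^{\mathsf T}-J\theta_j\big)-8SK\bar\theta .$$
By Cauchy–Schwarz, $\mathbb E\|\sum_jL_j(z_j-z'_j)\|^2\le2\tau\bar\theta\kappa$. Now (F4) proves this case.

In general, let $C_j$ be the symmetric matrix that acts as $\min(1,\sqrt{\theta_j/\lambda})$ on the $\lambda$-eigenspace of $L_j^{\mathsf T}L_j$, and as the identity on its kernel. Then
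$$\|L_jC_j\|_{\rm op}^2\le\theta_j,\qquad\|L_jC_j\|^2=\operatorname{tr}\min(L_jL_j^{\mathsf T},\theta_j).$$
Before conditioning, represent $z_j=C_jy_j+(I-C_j^2)^{1/2}y'_j$ with independent standard Gaussian vectors $y_j$ and $y_j'$.

Condition on the event that defines the chain, and also on $y'=(y'_j)$. The vectors $y_j$ then form a chain of cost $-\ln p(y')$, where $p(y')$ is the probability of the event given $y'$. Under the conditioned law, $y'$ has density $e^\kappa p(y')$ with respect to the Gaussian law. Hence $\mathbb E[1/p(y')]\le e^\kappa$, and by Jensen's inequality the average cost is at most $\kappa$.

Given $y'$, the sum $\sum_jL_jz_j$ differs from $\sum_jL_jC_jy_j$ by a constant. Revealing $y'$ cannot increase the mmse. Apply the first case to the maps $L_jC_j$ and average over $y'$. ∎

**Proof of Lemma 3.** Taking $A=0$ shows that $\Delta\ge0$. For any two matrices,
$$|\varphi_A(\delta)-\varphi_{A'}(\delta)|\le\|A-A'\|_{\rm op}(\|\delta\|+R\sqrt m)^2 .$$
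By (F3), the set $\{0\preceq A\preceq I\}$ contains an operator-norm net of radius $\varepsilon/R^2$ and size $M\le e^{2m^2\nu}$. Restricting the supremum to this net changes its expectation by at most $8\varepsilon$.

For $A$ in the net, let $f_A=(\sum_t\varphi_A(\delta_t))^{1/2}$. This function is 1-Lipschitz in $(\delta_1,\dots,\delta_B)$, because $\sqrt{\varphi_A(\delta)}$ is the distance from $A^{1/2}\delta$ to $A^{1/2}\mathcal G$. Put $a=\sqrt{Bm\Phi(A)}$. Then $a\le\sqrt{Bm}$, and $a\le\mathbb Ef_A+1$ by (F1). Hence
$$a^2-f_A^2\le2\sqrt{Bm}\,\big(1+(\mathbb Ef_A-f_A)_+\big).$$
By (F1), the expected maximum of $(\mathbb Ef_A-f_A)_+$ over the net is at most $\sqrt{2\ln(M+1)}\le3m\sqrt\nu$. Dividing by $Bm$ gives
$$\mathbb E\Delta\le8\varepsilon+8\sqrt{m\nu/B}\le16\varepsilon .\qquad∎$$
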